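# The Minimax Rate for Estimating $L_2^2$ Divergence on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for estimating the divergence $\int(p-q)^2$, and the quadratic functional $\int p^2$, when the densities are $\beta$-Hölder on all of $\mathbb R^d$. In absolute error the rate is
$$n^{-1/2}+n^{-\frac{\beta(3\beta+2d)}{(\beta+d)(2\beta+d)}}.$$
Thus $\sqrt n$-consistency is possible exactly when $\beta\ge\frac{\sqrt{17}-1}{8}d$. This answers a question of Goldenshluger and Lepski. The familiar threshold $d/4$ is restored by a bound on the $k$th moment if and only if $k\ge 8d/9$. More generally, we obtain the rate up to constants for bounded densities in every anisotropic Nikolskii class with integrability indices at least two, under a moment bound of any order. Our estimator is asymptotically efficient above the threshold and yields finite-sample confidence intervals. No translation-invariant kernel statistic attains the new rates.

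## 1 Introduction

The best-known fact about estimating a quadratic functional of a density is the elbow at smoothness $d/4$. Above it the rate is $n^{-1/2}$, and below it the rate is $n^{-4\beta/(4\beta+d)}$. The proofs require either compact support or smoothness measured in $L_2$. Krishnamurthy, Kandasamy, Póczos and Wasserman [13], who study the $L_2^2$ divergence on $\mathbb R^d$, point out that the standard Hölder assumption does not support their analysis. This leaves open whether the difficulty lies in the analysis, the estimator, or the problem.

We show that the problem is harder under the Hölder assumption, and that it needs a different estimator. We work with a scale of classes that runs from Sobolev-type to Hölder smoothness and allows anisotropy and moment bounds. Each class has an explicit exponent $\gamma$. Writing $D=\int(p-q)^2$, we prove the following.

1. A kernel $U$-statistic with a spatially varying, data-driven bandwidth has error of order at most $\sqrt{D/n}+n^{-\gamma}$ (Theorem 1).
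2. For $\gamma>1/2$ it is asymptotically normal with the efficient variance, and it obeys a Berry–Esseen bound (Theorem 2). For every $\gamma$ it yields finite-sample confidence intervals (Theorem 3).
3. A version that does not know the class loses only a factor $n^{o(1)}$ in the term $n^{-\gamma}$ (Theorem 4).
4. The rate $\sqrt{D/n}+n^{-\gamma}$ is minimax optimal (Theorem 5 and Corollary 6).
5. Except in the Sobolev-type case, every translation-invariant kernel statistic has a strictly worse exponent (Theorem 7).

For Hölder densities with $s=\beta/d$, the results compare as follows. Each exponent describes a rate in absolute error, to which $n^{-1/2}$ is added.

| Setting | Exponent | Reaches $1/2$ at |
|---|---|---|
| Compact support [3, 4] | $\frac{4s}{4s+1}$ | $s=1/4$ |
| $\mathbb R^d$, previous lower bound [10] | $\frac{2s}{s+1}$ | $s=1/3$ |
| $\mathbb R^d$, minimax rate (this paper) | $\frac{s(3s+2)}{(s+1)(2s+1)}$ | $s=\frac{\sqrt{17}-1}{8}\approx0.390$ |
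| $\mathbb R^d$, limit for translation-invariant kernels (this paper) | $\frac{2s}{2s+1}$ | $s=1/2$ |

For example, Lipschitz densities on $[0,1]^3$ admit the parametric rate, whereas on $\mathbb R^3$ the minimax rate is $n^{-9/20}$.

The new exponent comes from the interaction of two scales. A Hölder density can contain about $n$ bumps of mass $1/n$ and height $t=n^{-\beta/(\beta+d)}$, and the sample cannot reliably locate them. For $h$ below their width, these bumps produce about $n^2th^d$ pairs of observations within distance $h$. The density can also carry ripples of width $h$ and height $h^\beta$ over a volume $h^{-\beta}$. The ripples add $h^\beta$ to the functional and $n^2h^{\beta+d}$ to the expected number of close pairs. They are hidden when $n^2h^{\beta+d}\le\sqrt{n^2th^d}$, which gives the rate above. Our proofs show that no procedure can overcome this obstacle, and that there is no worse one.

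Section 2 reviews earlier work and Section 3 defines the estimator. Section 4 states the results, which are proved in Section 5 and the appendix. Section 6 lists open questions.

## 2 Related Work

Bickel and Ritov [3] found the elbow for $\int p^2$, assuming a local Hölder constant that is square integrable. Birgé and Massart [4] treat general integral functionals on a compact domain, and Laurent [14] treats ellipsoids in $L_2$. Giné and Nickl [9] analyze a kernel $U$-statistic for bounded Sobolev densities on the line.

Krishnamurthy et al. [13] extend that statistic to two samples, study its normal approximation, and raise the need for finite-sample intervals. They state their results over an $L_1$-Sobolev class and mention an $L_2$-Sobolev version. We compare with the latter, because the former class does not control $\int p^2$ when $\beta<d/2$: a bump of width $h$ and mass $h^\beta$ contributes $h^{2\beta-d}$.

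The closest work is by Goldenshluger and Lepski [10, 11], who find minimax rates for the *norm* $\|p\|_2$ over Nikolskii classes on $\mathbb R^d$. Cleanthous, Georgiadis and Lepski [7] study adaptation for the norm. These results do not determine the rate for its square. For $\int p^2$ over anisotropic Hölder classes, [10, Section 3.6] gives the lower bound in the table and leaves open whether it is the minimax rate. We show that it is not, and we find the rate.

Several of our tools have precedents.

- The form $2K-K*K$ of the kernel goes back to Bickel and Ritov [3].
- In goodness-of-fit testing, Balakrishnan and Wasserman [1] and Chhor and Carpentier [6] let the resolution depend on the height of a *known* null density. Here the height must be learned, and the limit on learning it determines the rate.
- In discrete closeness testing, lower bounds hide light elements among elements of mass about $1/n$, and algorithms use a preliminary sample to deal with heavy elements [2, 5, 8]. We adapt both ideas. In our setting, smoothness ties the height of each feature to its width.
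- Maximizing penalized, downward-biased estimates of a quadratic functional is an idea of Laurent and Massart [15].

## 3 The Estimator

We observe independent samples $X_1,\dots,X_{2n}\sim p$ and $Y_1,\dots,Y_{2n}\sim q$. Put
$$f=p-q,\qquad g=p+q,\qquad D=\int f^2,\qquad \theta_p=\int p^2 .$$
We write $|x|$ for the maximum norm. For $h\in(0,\infty)^d$, let $[h]=\prod_jh_j$ and $\mathrm{Box}(x,h)=\prod_j[x_j-h_j,x_j+h_j]$.

Fix an integer $\ell\ge1$. Let $\kappa_0$ be the uniform density on $[-1/\ell,1/\ell]$, and define
$$\kappa(y)=\sum_{i=1}^{\ell}(-1)^{i+1}\binom{\ell}{i}\frac1i\,\kappa_0(y/i),\qquad K_h(x)=\prod_{j=1}^d\frac1{h_j}\kappa(x_j/h_j).$$

The estimator uses stages $i=0,\dots,I$. Stage $i$ has a volume $V_i$, a threshold $\tau_i$, and two bandwidth vectors $h^{(i)},w^{(i)}$, all specified in Assumption 1. Let $W^{(i)}=h^{(i)}+w^{(i)}$.

The observations $X_a,Y_a$ with $a>n$ form a pilot sample. Let $N(A)$ count the pilot points in a set $A$. Put $Q_0=\mathbb R^d$ and, for $i\ge1$,
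$$Q_i=\Big\{x:\ |x|>5V_i^{1/d},\ \ N\big(\mathrm{Box}(x,2W^{(i)})\big)\le n\tau_i[W^{(i)}]\Big\}.$$
Thus $Q_i$ is the part of the tail where the densities appear to be at most of order $\tau_i$. Let $E_i$ be the set of $x$ for which $i$ is the largest index with $x\in Q_i$, and put $h(x)=h^{(i)}$ on $E_i$. Define
$$H(x,y)=K_{h(x)}(x-y)+K_{h(y)}(x-y)-\int K_{h(z)}(z-x)K_{h(z)}(z-y)\,dz,$$
$$T=\frac1{n(n-1)}\sum_{1\le a\ne a'\le n}\big\{H(X_a,X_{a'})+H(Y_a,Y_{a'})-2H(X_a,Y_{a'})\big\}.\tag{1}$$

The estimator $\hat D$ is the average of $T$ and the same statistic with the two halves of the data exchanged. Omitting the $Y$ sample throughout gives an estimator $\hat\theta_p$ of $\theta_p$.

## 4 Theoretical Properties

Let $\Delta^\ell_{y,j}$ denote the $\ell$th order difference with step $y$ in coordinate $j$.

**Definition 1.** For $\beta\in(0,\ell)^d$, $r\in[2,\infty]^d$, $k\ge0$ and $L\ge1$, the class $\mathcal F=\mathcal F(\beta,r,k,L)$ consists of the densities $p$ on $\mathbb R^d$ such that
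$$\|p\|_\infty\le L,\qquad \int|x|^kp(x)\,dx\le L,\qquad \|\Delta^\ell_{y,j}p\|_{r_j}\le L|y|^{\beta_j}\quad\text{for all }y\in\mathbb R,\ j\le d.$$

The choice $k=0$ imposes no tail condition. Taking every $r_j=2$ gives a class containing the bounded densities of a Sobolev ball. Taking every $r_j=\infty$ gives the Hölder class, in its Zygmund form at integer smoothness. The densities in our lower bounds then also lie in a classical Hölder ball, so this distinction does not affect the rates.

The rate depends on the class through
$$s=\Big(\sum_j\frac1{\beta_j}\Big)^{-1},\qquad u_j=\frac1{r_j},\qquad u=s\sum_j\frac{u_j}{\beta_j}\in[0,\tfrac12],\qquad \alpha=\frac kd,\qquad \omega=1-u+s.$$
Define
$$\gamma_0=\frac{4s}{4s+1},\qquad \gamma_1=\frac{(1+2\alpha)\,s\,(2\omega+s)}{\alpha s\omega+(\omega+s)(\omega+\alpha+\alpha s)},\qquad \gamma=\min(\gamma_0,\gamma_1),\qquad \rho=n^{-\gamma}.\tag{2}$$

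To each volume $V\ge1$ we attach the quantities
$$m=V^{-\alpha},\quad \tau=\frac mV,\quad t=(n^sm^u)^{-1/\omega},\quad \mathcal E=m(\tau+t),\quad \delta=\Big\{V^{1-2u}\Big(\frac{\mathcal E}{n^2}\Big)^{2s}\Big\}^{\frac1{4s+1}},\tag{3}$$
and the bandwidths
$$h_j=(\delta V^{2u_j-1})^{1/(2\beta_j)},\qquad w_j=(t^{1-u_j}m^{u_j})^{1/\beta_j}.\tag{4}$$
Here $m$ is the order of the largest possible mass outside a central cube of volume $V$. The height $t$ and widths $w$ describe bumps of mass $1/n$ in that tail. The number $\delta$ will be the error incurred at the corresponding stage.

**Assumption 1.** The densities $p,q$ belong to $\mathcal F$. With $U=\rho^{-1/(1+2\alpha)}$ and $I=\lceil\log_2U\rceil$, the estimator uses $V_i=U^{i/I}$ and the values $\tau_i,h^{(i)},w^{(i)}$ given by (3) and (4) at $V=V_i$.

Constants, including those implicit in $\lesssim$, depend only on $d,\ell,\beta,r,k,L$. All statements are for $n\ge n_0$, where $n_0$ depends on the same quantities.

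**Theorem 1.** *Under Assumption 1,*
$$\hat D-D=\frac1n\sum_{a=1}^{2n}\big\{f(X_a)-f(Y_a)-D\big\}+R_n,\qquad \mathbb ER_n^2\le Cn^{-2\gamma}.\tag{5}$$
*Consequently $\mathbb E(\hat D-D)^2\le C_1(D/n+n^{-2\gamma})$. Likewise $\mathbb E(\hat\theta_p-\theta_p)^2\le C(n^{-1}+n^{-2\gamma})$.*

The leading term of (5) is the sample average of the efficient influence function. The next two theorems follow from this expansion by standard arguments. Put $\sigma^2=4\operatorname{Var}_pf(X)+4\operatorname{Var}_qf(Y)$.

**Theorem 2.** *Under Assumption 1, if $\sigma>0$, then*
$$\sup_z\Big|\mathbb P\Big(\frac{\sqrt{2n}(\hat D-D)}{\sigma}\le z\Big)-\Phi(z)\Big|\le C\Big(\frac{n^{1-2\gamma}}{\sigma^2}\Big)^{1/3}.$$
*In particular, $\sqrt{2n}(\hat D-D)\rightsquigarrow\mathcal N(0,\sigma^2)$ when $\gamma>1/2$.*

We can also give an interval that remains valid at $p=q$ and at low smoothness. For $\eta\in(0,1)$, let $J$ be the smallest odd integer with $J\ge8\log(1/\eta)$, and let $n'=\lfloor n/J\rfloor$. Compute the estimator on $J$ disjoint blocks of $2n'$ pairs, and let $\tilde D$ be the median.

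**Theorem 3.** *If $p,q\in\mathcal F$ and $n'\ge n_0$, then with probability at least $1-\eta$ the interval*
$$\big\{x\ge0:\ (\tilde D-x)^2\le4C_1\big(x/n'+(n')^{-2\gamma}\big)\big\}$$
*contains $D$ and has length at most $C\big(\sqrt{D/n'}+(n')^{-\gamma}\big)$.*

For point estimation, the class need not be known.

**Theorem 4.** *There is an estimator, depending only on $d$ and $\ell$, with the following property. For every class $\mathcal F$ and every $\gamma'<\gamma$, it satisfies the expansion in (5) with $R_n=o_{\mathbb P}(n^{-\gamma'})$, uniformly over $p,q\in\mathcal F$. It is therefore asymptotically efficient on all classes with $\gamma>1/2$ simultaneously.*

We next show that Theorem 1 cannot be improved, even when $D$ is known to be small.

**Theorem 5.** *There is $L_0=L_0(d,\ell,\beta,r,k)$ such that, for $L\ge L_0$ and every $D_0\in[n^{-\gamma},1]$,*
$$\inf_{\check D}\ \sup_{p,q\in\mathcal F,\ D\le D_0}\mathbb P\Big(|\check D-D|\ge c\big(\sqrt{D_0/n}+n^{-\gamma}\big)\Big)\ge\frac13,$$
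$$\inf_{\check\theta}\ \sup_{p\in\mathcal F}\mathbb P\Big(|\check\theta-\theta_p|\ge c\big(n^{-1/2}+n^{-\gamma}\big)\Big)\ge\frac13 .$$

The term $n^{-\gamma}$ is obtained by comparison with a hypothesis under which $p=q$. Together with Theorem 1, the proof therefore also identifies $n^{-\gamma/2}$ as the minimax $L_2$ separation for two-sample testing over $\mathcal F$.

**Corollary 6.** *For $L\ge L_0$, the minimax root mean squared error for both $D$ and $\theta_p$ is of order $n^{-1/2}+n^{-\gamma}$. For Hölder classes:*

1. *If $k=0$, this rate is $n^{-1/2}+n^{-\frac{s(3s+2)}{(s+1)(2s+1)}}$. It is parametric if and only if $s\ge(\sqrt{17}-1)/8$.*
2. *The rate is parametric for all $s\ge1/4$ if and only if $k\ge8d/9$.*
3. *For every finite $k$, the rate is polynomially slower than $n^{-4s/(4s+1)}$ when $s$ is small enough.*

So a bounded second moment does not secure the classical elbow once $d\ge3$.

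Finally, the varying bandwidth is needed. For a bounded measurable function $K$, let $\hat D_K$ be the statistic (1) with $H(x,y)=K(x-y)$, computed on all $2n$ pairs. This family contains the unbiased estimates of squared maximum mean discrepancy for translation-invariant kernels, with any bandwidth and scaling. Put
$$b=\frac{s(1+2\alpha)}{1+\alpha-u},\qquad \gamma_{\rm ker}=\frac{2b}{2b+1}.$$

**Theorem 7.** *For $L\ge L_0$,*
$$\inf_K\sup_{p,q\in\mathcal F}\mathbb E(\hat D_K-D)^2\ge c\,n^{-2\gamma_{\rm ker}}.$$
*The same bound holds for the sample-split statistic of [13]. Moreover, $\gamma_{\rm ker}<\gamma$ unless every $r_j=2$.*

## 5 Proofs

### 5.1 Proof of Theorem 1

The weights $s/\beta_j$ sum to one, so (4) gives $[h]^{2s}=\delta V^{2u-1}$ and $[w]^s=t^{1-u}m^u$. By (3), these become
$$\frac{\mathcal E}{n^2[h]}=\delta^2,\qquad nt[w]=1.\tag{6}$$
For $1\le V\le U$ we have $m\ge\rho^{1/2}\ge\max(n^{-1/2},n^{-2s})$. Hence
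$$nm\ge\sqrt n,\qquad t\le1,\qquad w_j\le1.\tag{7}$$
Write $G(A)=\int_Ag$. Markov's inequality gives $G(|x|>V^{1/d})\le2Lm$.

We use two deterministic lemmas, proved in the appendix.

**Lemma 8.** *Let $F\in\{f,g\}$ and $h\in(0,1]^d$.*

*(a) For every measurable $A$,*
$$\int_A(F-K_h*F)^2\lesssim\sum_jh_j^{2\beta_j}\operatorname{vol}(A)^{1-2u_j}.$$

*(b) If $V\ge1$, $z>0$ and $h_j^{\beta_j}\lesssim z^{1-u_j}m^{u_j}$ for all $j$, then*
$$\int_{|x|>2V^{1/d}}(F-K_h*F)^2\lesssim mz.$$

**Lemma 9.** *The values $\delta_i=\delta(V_i)$ satisfy $\sum_{i=0}^I\delta_i^{1/2}\lesssim\rho^{1/2}$.*

In particular $\sum_i\delta_i\lesssim\rho$, and all coordinates of $h^{(i)}$ are at most one for large $n$.

The next lemma describes what the pilot sample achieves. Partition $\mathbb R^d$ into a grid of cells with side lengths $h^{(i)}$. For a cell $A$, let $A^*$ be the concentric box with three times its side lengths. These boxes have bounded overlap. Let $\mathcal A_i$ be the set of cells meeting $Q_i$.

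**Lemma 10.** *For $0\le i\le I$,*
$$\mathbb E\operatorname{vol}(Q_i^c)^2\lesssim V_i^2,\qquad \mathbb E\sum_{A\in\mathcal A_i}G(A^*)^2\lesssim[h^{(i)}]\,\mathcal E_i.$$

*Proof.* For $i=0$, the set $Q_0^c$ is empty, $G(A^*)\lesssim[h^{(0)}]$ and $\mathcal E_0\ge1$, so both claims hold. Let $i\ge1$ and drop the index.

Let $N_{\rm out}$ count the pilot points with norm greater than $V^{1/d}$. Since $2W_j\le4$, only these points can lie in $\mathrm{Box}(x,2W)$ when $|x|>5V^{1/d}$. Integrating the count over such $x$ gives
$$\operatorname{vol}(Q^c)\le10^dV+\frac{4^dN_{\rm out}}{n\tau}.$$
By (7), $\mathbb EN_{\rm out}^2\lesssim(nm)^2$. Since $m/\tau=V$, the first claim follows.

For the second claim, only cells meeting $\{|x|>5V^{1/d}\}$ matter. For these cells, $A^*\subset\{|x|>2V^{1/d}\}$. Let $A^{**}=A^*+\mathrm{Box}(0,w)$. This set lies in $\mathrm{Box}(x,2W)$ for every $x\in A$, so $A\in\mathcal A$ implies $N(A^{**})\le n\tau[W]$.

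The count $N(A^{**})$ is a sum of independent Bernoulli variables, with mean $\mu=nG(A^{**})$. Thus
$$\mathbb E\frac1{1+N(A^{**})}=\int_0^1\mathbb E\,y^{N(A^{**})}\,dy\le\int_0^1e^{-\mu(1-y)}\,dy\le\frac1\mu .$$
Markov's inequality and (6) now give
$$G(A^{**})\,\mathbb P(A\in\mathcal A)\le\frac1n+\tau[W]\le(t+\tau)[W].\tag{8}$$

Put $x_A=\int_{A^*}|K_w*g|$ and $y_A=\int_{A^*}|g-K_w*g|$. By Fubini's theorem,
$$x_A\lesssim G(A^{**})\prod_j\frac{\min(h_j,w_j)}{w_j}\lesssim G(A^{**})\frac{[h]}{[W]}.$$
Since $0\le G(A^*)\le x_A+y_A$, we have $G(A^*)^2\le2x_AG(A^*)+y_A^2$. Apply (8) to the first term and Cauchy–Schwarz to the second. This gives
$$\mathbb E\sum_{A\in\mathcal A}G(A^*)^2\lesssim[h](\tau+t)m+[h]\int_{|x|>2V^{1/d}}(g-K_w*g)^2 .$$
The last integral is $\lesssim mt$ by Lemma 8(b) with $z=t$. ∎

We now analyze $T$. Condition on the pilot sample, and define a bounded operator on $L_2$ by
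$$\mathcal R\varphi=\sum_i1_{E_i}\,(\varphi-K_{h^{(i)}}*\varphi).$$
Then $H$ is the integral kernel of $\mathrm{Id}-\mathcal R^*\mathcal R$. Also $H=\sum_iH_i$, where
$$H_i(x,y)=\{1_{E_i}(x)+1_{E_i}(y)\}K_{h^{(i)}}(x-y)-\int_{E_i}K_{h^{(i)}}(z-x)K_{h^{(i)}}(z-y)\,dz.$$
Let
$$\mathbb L(\varphi)=\frac2n\sum_{a\le n}\Big\{\varphi(X_a)-\varphi(Y_a)-\int\varphi f\Big\}.$$
For fixed $\varphi$, we have $\mathbb E\,\mathbb L(\varphi)^2\le8L\|\varphi\|_2^2/n$. Hoeffding's decomposition, applied to the pairs $(X_a,Y_a)$, yields
$$T=D+\mathbb L(f)-\|\mathcal Rf\|_2^2-\mathbb L(\mathcal R^*\mathcal Rf)+\sum_iS_i,\tag{9}$$
where $S_i$ is the degenerate part of the $U$-statistic built from $H_i$.

**The degenerate terms.** We have $|H_i|\lesssim1/[h^{(i)}]$. Moreover, $H_i(x,y)=0$ unless $x,y\in A^*$ for some $A\in\mathcal A_i$. Therefore
$$\mathbb E(S_i^2\mid\text{pilot})\lesssim\frac1{n^2}\iint H_i(x,y)^2g(x)g(y)\,dx\,dy\lesssim\frac{\sum_{A\in\mathcal A_i}G(A^*)^2}{n^2[h^{(i)}]^2}.\tag{10}$$
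Lemma 10 and (6) give $\mathbb ES_i^2\lesssim\delta_i^2$. By Minkowski's inequality and Lemma 9, $\mathbb E(\sum_iS_i)^2\lesssim\rho^2$.

**The bias.** Let $B_i=\|1_{E_i}\mathcal Rf\|_2$. For $i<I$ we have $E_i\subset Q_{i+1}^c$. Lemma 8(a) and (4) give
$$B_i^2\lesssim\delta_i\Big(1+\frac{\operatorname{vol}(Q_{i+1}^c)}{V_i}\Big).$$
Since $V_{i+1}\le2V_i$, Lemma 10 shows that $\mathbb EB_i^4\lesssim\delta_i^2$.

At the last stage, $V=U$ and $m\tau=\rho$. By Lemma 8(a), the cube $|x|\le2U^{1/d}$ contributes $\lesssim\delta_I\lesssim\rho$ to $B_I^2$. At this stage we also have
$$h_j^{2\beta_j}\lesssim m\tau\,(m/\tau)^{2u_j-1}=(\tau^{1-u_j}m^{u_j})^2 .$$
So by Lemma 8(b), the complement of the cube contributes $\lesssim m\tau=\rho$.

By Minkowski's inequality and Lemma 9, $B=\sum_iB_i$ satisfies $\mathbb EB^4\lesssim\rho^2$. As $\|\mathcal Rf\|_2\le B$, the term $\|\mathcal Rf\|_2^2$ has second moment $\lesssim\rho^2$.

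**The linear remainder.** The adjoint is $\mathcal R^*\varphi=\sum_i\{1_{E_i}\varphi-K_{h^{(i)}}*(1_{E_i}\varphi)\}$. Young's inequality gives
$$\|\mathcal R^*\mathcal Rf\|_2\lesssim B.\tag{11}$$
Hence $\mathbb E\,\mathbb L(\mathcal R^*\mathcal Rf)^2\lesssim\rho/n\le\rho^2$.

We have shown that $\mathbb E(T-D-\mathbb L(f))^2\lesssim\rho^2$. Averaging over the two halves proves (5), whose leading term has variance $\lesssim D/n$. For $\hat\theta_p$, the same proof applies with $f=g=p$. ∎

### 5.2 Proof of Theorems 2 and 3

Let $\varepsilon=(n\rho^2/\sigma^2)^{1/3}$. We may assume $\varepsilon\le1$. The summands in (5) are uniformly bounded. The classical Berry–Esseen theorem therefore bounds the Kolmogorov distance from their standardized sum to $\mathcal N(0,1)$ by $C/(\sigma\sqrt n)$. Since $\rho\ge1/n$, this is at most $C\varepsilon^{3/2}$. Chebyshev's inequality gives $\mathbb P(\sqrt{2n}|R_n|/\sigma>\varepsilon)\lesssim\varepsilon$. As $\Phi$ is Lipschitz, Theorem 2 follows.

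By Theorem 1 and Markov's inequality, each block estimate has squared error at most $4C_1(D/n'+(n')^{-2\gamma})$ with probability at least $3/4$. By Hoeffding's inequality, the median satisfies the same bound with probability at least $1-e^{-J/8}\ge1-\eta$. On that event the interval contains $D$, and each of its points $x$ satisfies
$$|x-D|\lesssim\sqrt{D/n'}+\sqrt{|x-D|/n'}+(n')^{-\gamma}.$$
Solving for $|x-D|$ and using $\gamma<1$ proves Theorem 3. ∎

### 5.3 Proof of Theorem 5

We use the method of two fuzzy hypotheses [16, Section 2.7.4]. Suppose two priors give laws of the data at total variation distance at most $1/5$. Suppose also that, with prior probabilities tending to one, the functional lies in two fixed sets at distance $2x$. Then for large $n$, every estimator errs by at least $x$ with probability at least $1/3$ at some parameter value.

**Preliminaries.** Fix smooth functions $\Lambda,\phi$ supported in $[-1/2,1/2]^d$, such that

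- $0\le\Lambda\le1$, with $\Lambda=1$ on $[-1/4,1/4]^d$;
- $|\phi|\le1$, $\int\phi=0$ and $\phi\not\equiv0$.

For a box $A$, let $\Lambda_A$ and $\phi_A$ be their translates and dilates to $A$, with unchanged height. Let $p_0=\Lambda/\int\Lambda$. It equals a constant $c_0\ge1$ on $[-1/4,1/4]^d$.

Let $F$ be a combination of such functions on disjoint boxes with sides $h$ and total volume $v$, with coefficients at most $z$ in absolute value. Bounding a difference by $F$ itself or by its $\ell$th derivative gives
$$\|\Delta^\ell_{y,j}F\|_{r_j}\lesssim zv^{u_j}\min(1,|y|/h_j)^\ell\le zv^{u_j}h_j^{-\beta_j}|y|^{\beta_j}.\tag{12}$$

For $V\ge1$, define
$$g_V(x)=p_0(x)+\tau\Lambda\Big(\frac{x}{8V^{1/d}}\Big),\qquad \lambda_j=(\tau^{1-u_j}m^{u_j})^{1/\beta_j},\qquad \pi=\frac\tau t .$$
The function $g_V$ equals $\tau$ on the cube $\Omega_V=[V^{1/d},2V^{1/d}]^d$, which has volume $V$. From (3), $\pi^\omega=n^sV^{-(\omega+\alpha+\alpha s)}$ and $\pi^{\omega/s}=n\tau[\lambda]$. The definition of $\gamma_1$ then gives
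$$\Xi(V):=n^2m\tau\pi[\lambda]=nm\,\pi^{1+\omega/s}=\big(nV^{-(1+2\alpha)/\gamma_1}\big)^{2+s/\omega}.\tag{13}$$

We will bound distances in a Poisson experiment. Observe independent Poisson processes with intensities $4nZp$ and $4nZq$, where $Z\ge1$ may depend on the parameter. With probability $1-o(1)$, uniformly in the parameter, both have at least $2n$ points. Selecting $2n$ points at random from each reproduces our samples. So a total variation bound for the processes transfers to the samples, up to $o(1)$.

For Poisson processes with finite intensities $\mu,\mu',\mu_*$, where $\mu_*$ dominates the other two, the likelihood formula gives
$$\int\frac{dP_\mu\,dP_{\mu'}}{dP_{\mu_*}}=\exp\int\frac{(\mu-\mu_*)(\mu'-\mu_*)}{\mu_*}.\tag{14}$$

**The term $n^{-\gamma_1}$.** Assume $\gamma=\gamma_1$ and take $V=U$. Then $m\tau=\rho$ and $\Xi=1$. By (7) and (13), $\pi\to0$. Hence also $\lambda_j/w_j=\pi^{(1-u_j)/\beta_j}\to0$.

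Pack $\Omega_V$ with $M\asymp V/[w]$ disjoint cells $A$ of sides $w$. In the central part of each cell, where $\Lambda_A=1$, pack $M'\asymp[w]/[\lambda]$ disjoint boxes $A_\nu$ of sides $\lambda$. Then $MM'[\lambda]\le V$ and $M\pi\asymp nm\to\infty$.

Let $\xi_A$ be Bernoulli$(\pi)$ variables and $\epsilon_{A,\nu}$ be random signs, all independent. For a small constant $\varepsilon\in(0,1/2)$, put
$$\tilde q=g_V+t\sum_A\xi_A\Lambda_A,\qquad \psi=\varepsilon\tau\sum_A(1-\xi_A)\sum_\nu\epsilon_{A,\nu}\phi_{A_\nu},\qquad Z=\int\tilde q\ge1 .$$
Under both priors $q=\tilde q/Z$. Under the first, $p=q$. Under the second, $p=(\tilde q+\psi)/Z$. These are densities, since $\int\psi=0$ and $|\psi|\le\tau$.

The count $S=\sum_A\xi_A$ is at most $2M\pi$ with probability tending to one. On this event the bumps occupy volume at most $2V\pi=2m/t$, and the ripples occupy volume at most $V=m/\tau$. So (12) bounds the smoothness constants of the bumps and the ripples, as well as that of $g_V$. Apart from $p_0$, the components have height at most one, total mass $\lesssim m$, and support in $|x|\le4V^{1/d}$. Their contribution to the $k$th moment is thus $\lesssim mV^\alpha=1$.

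On this event, therefore, $p,q\in\mathcal F$ for $L\ge L_0$, and $Z\lesssim1$. At least half of the cells carry ripples, so under the second prior
$$c\varepsilon^2\rho\le D=\|\psi\|_2^2/Z^2\le\varepsilon^2\rho\le D_0.$$
Conditioning on the event changes total variation by $o(1)$. We may thus compare the unconditioned priors.

In the Poisson experiment, the data outside the cells have the same law under both priors. They are independent of the data in the cells, and different cells are independent. Fix a cell $A$ and consider the following laws for the pair of processes on it:

- $P_*$, under which both intensities are $4n(\tau+t\Lambda_A)$;
- $P_\psi$, under which they are $4n(\tau+\psi)$ and $4n\tau$, for a ripple pattern $\psi$ on $A$ or for $\psi=0$;
- $\bar P$, the average of $P_\psi$ over the signs.

The two priors give $(1-\pi)P_0+\pi P_*$ and $(1-\pi)\bar P+\pi P_*$. The $\chi^2$ divergence of the second from the first satisfies
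$$\chi_A^2\le\frac1\pi\int\frac{(d\bar P-dP_0)^2}{dP_*}.$$
Since $\Lambda_A=1$ on the support of $\psi$ and $\int\psi=0$, formula (14) gives
$$\int\frac{dP_\psi\,dP_{\psi'}}{dP_*}=\Gamma\exp\Big(\frac{4n\langle\psi,\psi'\rangle}{\tau+t}\Big),\qquad \Gamma=\exp\Big(8n\int\frac{t^2\Lambda_A^2}{\tau+t\Lambda_A}\Big)\le e^{8nt[w]}=e^8 .$$
Expand the square, average over independent signs, and use $\cosh x\le e^{x^2/2}$. We obtain
$$\chi_A^2\le\frac{e^8}\pi(e^y-1),\qquad y=8\varepsilon^4M'n^2\tau^2\pi^2[\lambda]^2 .$$
By $MM'[\lambda]\le V$ and (13), $My/\pi\le8\varepsilon^4\,\Xi=8\varepsilon^4$. In particular $y\le1$, so $e^y-1\le2y$. The $\chi^2$ divergence for the whole experiment is therefore at most
$$(1+\chi_A^2)^M-1\le\exp(16e^8\varepsilon^4)-1 .$$
For small $\varepsilon$, the total variation distance is at most $1/10$. This proves the bound $c\rho$ for $D$.

For $\theta_p$, note that $\int\tilde q\psi=0$, so $\theta_p=\int q^2+D$ under both priors. We have
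$$\int q^2=\frac{a_0+a_1S}{(b_0+b_1S)^2},$$
with deterministic coefficients satisfying $0\le a_0\lesssim1$, $b_0\ge1$ and $0\le a_1,b_1\le3/n$. This function of $S$ is $O(1/n)$-Lipschitz on $[0,2M\pi]$, and $\operatorname{Var}S\le M\pi\le n$. So $\int q^2$ is within $O_{\mathbb P}(n^{-1/2})$ of a deterministic number. The bound $c\rho$ follows when $\gamma<1/2$. When $\gamma\ge1/2$, it follows from the parametric bound below.

**The term $n^{-\gamma_0}$.** This is the classical construction [4]. Let $z=n^{-\gamma_0/2}$, and pack $[-1/4,1/4]^d$ with boxes $A$ of sides $z^{1/\beta_j}$ and volume $z^{1/s}$. With $q=p_0$, compare $p=p_0$ with $p=p_0+\varepsilon z\sum_A\epsilon_A\phi_A$. By (12), these densities lie in $\mathcal F$. By (14),
$$1+\chi^2\le\exp(8\varepsilon^4n^2z^{4+1/s})=\exp(8\varepsilon^4).$$
Both $D$ and $\theta_p$ increase by the same deterministic amount, which is of order $\varepsilon^2n^{-\gamma_0}$ and is at most $D_0$.

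**The parametric terms.** Let $\varphi=p_0(p_0-\int p_0^2)$, so that $\int\varphi=0$ and $\int p_0\varphi>0$. Take $q=p_0$ and $p=p_0+x\varphi$, where $x$ is either $\varepsilon\sqrt{D_0}$ or $\varepsilon(\sqrt{D_0}+n^{-1/2})$. For small $\varepsilon$, both are densities in $\mathcal F$ with $D\le D_0$. Their $\chi^2$ divergence is $\lesssim\varepsilon^2/n$ per observation. The values of $D$ differ by $\gtrsim\sqrt{D_0/n}$, and those of $\theta_p$ differ by $\gtrsim n^{-1/2}$.

Taking the largest of these bounds proves the theorem. ∎

### 5.4 Proof of Corollary 6 and Theorem 7

The first statement of the corollary combines Theorems 1 and 5. Using $1+s=\omega+u$, we can rewrite (2) as
$$\gamma_1=\frac{2+s/\omega}{2+\frac1b-\frac{\alpha}{1+2\alpha}\big(1-\frac u\omega\big)}.\tag{15}$$
For $u=0$ this is increasing in $s$, and equals
$$\frac{(1+2\alpha)s(3s+2)}{(s+1)\{2s+1+\alpha(3s+1)\}}.$$

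If $\alpha=0$, then $\gamma_1\ge1/2$ exactly when $4s^2+s-1\ge0$. Also $\gamma_1<\gamma_0$ whenever $4s^2-s-2<0$, which covers the whole range where $\gamma<1/2$. This proves part 1.

At $s=1/4$ we have $\gamma_1=\frac{11(1+2\alpha)}{5(6+7\alpha)}$, which is at least $1/2$ exactly when $\alpha\ge8/9$. Monotonicity in $s$ gives part 2. As $s\to0$, $\gamma_1/\gamma_0\to\frac{1+2\alpha}{2+2\alpha}<1$, which gives part 3.

For Theorem 7, equation (15) shows that $\gamma_1>2/(2+1/b)=\gamma_{\rm ker}$. If $u<1/2$, then $b<2s$, so $\gamma_0>\gamma_{\rm ker}$ as well.

Choose $V$ with $m\tau=n^{-\gamma_{\rm ker}}$. Then $[\lambda]=(m\tau)^{1/b}$, so $n^2[\lambda]=n^{2\gamma_{\rm ker}}$. For a box $A$ of sides $\lambda$, the number
$$\mu_K=\|\phi_A\|_2^{-2}\iint K(x-y)\phi_A(x)\phi_A(y)\,dx\,dy$$
does not depend on the position of $A$.

Suppose $\mu_K\le1/2$. Pack $\Omega_V$ with such boxes. Let $Z=\int g_V$, $q=g_V/Z$ and $p=q+Z^{-1}\tau\sum_A\epsilon_A\phi_A$. As before, $p,q\in\mathcal F$, and $D\asymp n^{-\gamma_{\rm ker}}$ does not depend on the signs. The mean of $\hat D_K$ is $\iint K(x-y)f(x)f(y)\,dx\,dy$, whose average over the signs is $\mu_KD$. So for some signs the absolute bias is at least $D/2$.

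Suppose instead that $\mu_K>1/2$. Take $p=q=p_0$, and pack $[-1/4,1/4]^d$ with $\asymp1/[\lambda]$ such boxes. The variables
$$\frac{\phi_A(X_a)\,\phi_A(Y_{a'})}{c_0\|\phi_A\|_2^2},$$
indexed by $(A,a,a')$, are centered and orthonormal. Each is uncorrelated with every term of $\hat D_K$ except the term in $K(X_a-Y_{a'})$. For $\asymp n^2$ pairs $(a,a')$ that term is present, and the covariance has absolute value $\asymp\mu_K/n^2$. Bessel's inequality gives
$$\operatorname{Var}\hat D_K\gtrsim\frac1{n^2[\lambda]}=n^{-2\gamma_{\rm ker}}.$$
Both cases apply unchanged to the sample-split statistic. ∎

## 6 Discussion

On $\mathbb R^d$, the difficulty of estimating a quadratic functional depends on how smoothness is measured and on how much mass lies in the tails. Under Hölder smoothness, an optimal estimator must resolve fine structure where the density is low. Its accuracy is limited because low regions cannot be told apart from bumps that hold about one observation each. The exponent $\gamma_1$ is the exact cost of this confusion.

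Several questions remain. We have assumed bounded densities and $r_j\ge2$, so unbounded densities and classes with some $r_j<2$ are not covered. Theorem 4 does not identify the exact price of adaptation below the threshold. We do not claim that the exponent in Theorem 2, or the dependence on $\eta$ in Theorem 3, is optimal. Our results are theoretical, and a fast implementation of the varying-bandwidth statistic remains to be developed.

## Appendix A. Proof of Lemma 8

We use the standard coordinatewise decomposition for these classes (see [12]). Let $\mathcal K_j$ denote convolution with $h_j^{-1}\kappa(\cdot/h_j)$ in coordinate $j$. Then
$$F-K_h*F=\sum_je_j,\qquad e_j=\mathcal K_1\cdots\mathcal K_{j-1}(\mathrm{Id}-\mathcal K_j)F .$$
By the definition of $\kappa$,
$$(\mathrm{Id}-\mathcal K_j)F=(-1)^\ell\int\kappa_0(y)\,\Delta^\ell_{h_jy,\,j}F\,dy .$$
Hence $\|e_j\|_{r_j}\lesssim h_j^{\beta_j}$, and part (a) follows from Hölder's inequality.

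Each $e_j$ is the convolution of $F$ with a signed measure of bounded total variation supported in $[-1,1]^d$. So on $O=\{|x|>2V^{1/d}\}$ we have $\|1_Oe_j\|_1\lesssim G(|x|>V^{1/d})\lesssim m$. Interpolating between $L_1$ and $L_{r_j}$ gives
$$\|1_Oe_j\|_2^2\le\|1_Oe_j\|_1^{\frac{1-2u_j}{1-u_j}}\,\|e_j\|_{r_j}^{\frac1{1-u_j}}\lesssim m^{\frac{1-2u_j}{1-u_j}}\,z\,m^{\frac{u_j}{1-u_j}}=mz .$$
This proves part (b). ∎

## Appendix B. Proof of Lemma 9

Let $\vartheta=2s/(4s+1)<1$. Define $\delta'$ and $\delta''$ by replacing $\mathcal E$ in (3) with $m\tau$ and $mt$, respectively. Then $\delta\le\delta'+\delta''$. Each of $\delta',\delta''$ is a power of $n$ times a power of $V$, so each is a geometric sequence along $V_0,\dots,V_I$. We bound the endpoints.

At $V=1$,
$$\delta'=n^{-\gamma_0}\le\rho,\qquad \delta''=n^{-\gamma_0-\vartheta s/\omega}\le\rho n^{-c}.$$

With $\lambda$, $\pi$ and $\Xi$ as in Section 5.3, we have $V^{1-2u}/(m\tau)=[\lambda]^{-2s}$. Substituting in (3) gives, for every $V$,
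$$\delta'=m\tau\,(nm\,\pi^{\omega/s})^{-\vartheta},\qquad \delta''=m\tau\,\Xi^{-\vartheta}.$$
At $V=U$ we have $m\tau=\rho$. Also $\Xi\ge1$ by (13), because $\gamma\le\gamma_1$. Thus $\delta''\le\rho$. The inequality $\Xi\ge1$ says that $\pi\ge(nm)^{-s/(\omega+s)}$, so by (7),
$$nm\,\pi^{\omega/s}\ge(nm)^{s/(\omega+s)}\ge n^{s/(2\omega+2s)}.$$
Thus $\delta'\le\rho n^{-c}$ at $V=U$.

Each of the two sequences is therefore at most $\rho$ at one end and at most $\rho n^{-c}$ at the other. Since $I\lesssim\log n$, its term $i$ steps from the former end is at most $\rho n^{-ci/I}\le\rho e^{-c'i}$. Summing square roots proves the lemma. ∎

## Appendix C. Proof of Theorem 4

**Construction.** Enumerate the admissible parameters $\vartheta=(\beta,r,k)$ for which all $\beta_j$, $1/r_j$ and $k$ are rational. Keep the first $\lfloor\log n\rfloor$ of them. Let $T_\vartheta$ be the statistic (1) tuned for $\vartheta$. It has at most $\log_2n+2$ stages.

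For stage $i$ of $T_\vartheta$, put $\zeta_{A,a}=1_{A^*}(X_a)+1_{A^*}(Y_a)$. Define a collision count and a penalty by
$$M_{\vartheta,i}=\sum_{A\in\mathcal A_i}\ \sum_{1\le a\ne a'\le n}\zeta_{A,a}\zeta_{A,a'},\qquad \operatorname{pen}(\vartheta)=(\log n)^5\sum_i\frac{\sqrt{M_{\vartheta,i}+1}}{n^2[h^{(i)}]} .$$
Let $T^*=\max_\vartheta\{T_\vartheta-\operatorname{pen}(\vartheta)\}$. The estimator averages $T^*$ over the two choices of pilot half. It suffices to prove that $T^*=D+\mathbb L(f)+o_{\mathbb P}(n^{-\gamma'})$.

**Upper bound on $T^*$.** Relations (9)–(11) hold for every $\vartheta$, whatever the smoothness of $p$ and $q$, with constants depending only on $d$ and $\ell$. Condition on the pilot sample. The mean of $M=M_{\vartheta,i}$ is $\mu=n(n-1)\sum_{A\in\mathcal A_i}G(A^*)^2$. Bounded overlap and the variance formula for $U$-statistics give
$$\operatorname{Var}M\lesssim\mu+n^3\sum_{A\in\mathcal A_i}G(A^*)^3\lesssim\mu+\mu^{3/2}.$$

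The event $\mu>(M+1)\log^6n$ is impossible if $\mu\le\log^6n$. Otherwise it implies $M<\mu/2$, which has probability $\lesssim\mu^{-1/2}\le\log^{-3}n$. By (10) and Chebyshev's inequality, the event
$$|S_i|>\frac{(\log n)^2\sqrt\mu}{n^2[h^{(i)}]}$$
has probability $\lesssim\log^{-4}n$. There are $O(\log^2n)$ pairs $(\vartheta,i)$. So with probability $1-O(1/\log n)$, we have $\sum_i|S_i|\le\operatorname{pen}(\vartheta)$ for every $\vartheta$.

By (11) and Cauchy–Schwarz, $\|\mathcal R^*\mathcal Rf\|_2\lesssim\sqrt{\log n}\,\|\mathcal Rf\|_2$. Another application of Chebyshev's inequality and the union bound shows that, with probability $1-O(1/\log n)$, for every $\vartheta$,
$$|\mathbb L(\mathcal R^*\mathcal Rf)|\le\frac{(\log n)^{3/2}}{\sqrt n}\|\mathcal Rf\|_2\le\|\mathcal Rf\|_2^2+\frac{\log^3n}{4n}.$$
On these two events, (9) gives $T^*\le D+\mathbb L(f)+\log^3n/(4n)$. The last term is $o(n^{-\gamma'})$, since $\gamma'<1$.

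**Lower bound on $T^*$.** For $p\in\mathcal F$, the differences $\Delta^\ell_{y,j}p$ are bounded in both $L_1$ and $L_\infty$. By interpolation, the smoothness condition therefore persists when $u_j$ is replaced by $(1-x)u_j+x$, for $x\in[0,1)$, and $\beta_j$ by any positive number at most $(1-x)\beta_j$. The moment order can also be lowered. Since $\gamma$ is continuous in these parameters, there is a rational $\vartheta$ with $\gamma(\vartheta)>\gamma'$ and $\mathcal F\subset\mathcal F(\vartheta,L')$ for some $L'$. It belongs to the list for large $n$.

For this $\vartheta$, Section 5.1 gives $T_\vartheta=D+\mathbb L(f)+O_{\mathbb P}(n^{-\gamma(\vartheta)})$. Lemma 10 and (6) give
$$\mathbb E\operatorname{pen}(\vartheta)\lesssim(\log n)^5\sum_i\Big(\delta_i+\frac{\delta_i^2}{\mathcal E_i}\Big)\lesssim n^{-\gamma(\vartheta)}\log^5n .$$
The last step uses Lemma 9 and $\mathcal E_i\ge m_i\tau_i\ge n^{-\gamma(\vartheta)}\gtrsim\delta_i$. Hence
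$$T^*\ge T_\vartheta-\operatorname{pen}(\vartheta)=D+\mathbb L(f)+o_{\mathbb P}(n^{-\gamma'}).$$
All of these bounds are uniform over $p,q\in\mathcal F$. ∎
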